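\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\HS}{\mathcal{H}_S}
\newcommand{\St}{\mathcal{S}(\mathcal{H})}
\newcommand{\Tg}{\mathcal{I}(\mathcal{H}_S)}
\newcommand{\dist}{\mathbf{d}}

\title{\Large\bf A Short Proof of Quantum Stabilization\\ by Dissipative Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stabilization theorems of Liang, Grigoletto and Ticozzi for finite-dimensional switched stochastic master equations with a linear control Lyapunov function. Suppose that every generator leaves the target subspace invariant and that the Lyapunov condition is exponential. One argument then covers their four switching laws and gives their exponent, in mean and almost surely, for a range of dwell times containing theirs. As in the original proof, the mean estimate involves the square root of the initial distance. We show that a bound linear in that distance is false in general. Without invariance, under a strict Lyapunov condition, we prove global asymptotic stability of their modulated law for every dwell time at which the model has state-valued solutions. The only martingale inequality used is Ville's.
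\end{abstract}

\section{Introduction}

A monitored quantum system can be steered toward a subspace by switching among finitely many Lindblad generators, choosing each time the one along which a Lyapunov function falls fastest. Scaramuzza and Ticozzi~\cite{ST} based this choice on the average state, and Grigoletto and Ticozzi~\cite{GT} on the filtered state. Linear Lyapunov functions and exponential rates for a single generator are due to Benoist, Pellegrini and Ticozzi~\cite{BPT}.

Liang, Grigoletto and Ticozzi~\cite{LGT} consider five such laws, and their main result has two parts. If all generators leave the target invariant, the laws $\sigma_1,\dots,\sigma_4$ give \emph{global exponential stability} (GES). Without invariance, a law $\sigma_5$ that also modulates the active generator gives \emph{global asymptotic stability} (GAS). Later work~\cite{LG} treats jump-diffusions with different laws and hypotheses, and~\cite{LZGD} surveys the field. The proof in~\cite{LGT} is the only one we know for these five laws.

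We simplify both parts.

(i) Under the invariance and exponential Lyapunov assumptions of~\cite{LGT}, we treat $\sigma_1,\dots,\sigma_4$ together (Theorem~\ref{thm:GES}). Each law keeps a certain conditional mean of the state in a half-space where the Lyapunov function decays, and linearity turns this into decay of the expectation. The separate proofs for the different laws disappear. So do the block form of the generators, the reduced semigroups, and the partition of the sample space by the number of switches. The dwell-time bound depends on one second-derivative constant and loses a condition-number factor.

(ii) Under the strict Lyapunov assumption of~\cite{LGT}, and for state-valued solutions, we analyze $\sigma_5$ as a descent method (Theorem~\ref{thm:GAS}). Taylor's formula shows that the gains are square summable, and one supermartingale controls the paths between sampling instants. No general Lyapunov stability theorem is invoked.

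Two points in the wording of~\cite{LGT} need care. First, the prefactor in the mean exponential estimate cannot be uniformly linear in the initial distance. We prove the square-root estimate, which is also what the argument of~\cite{LGT} yields. Second, the modulated equation is taken there to have state-valued solutions, and this can fail for short dwell times. We make that hypothesis explicit, and we also cover a scaling of the noise for which it always holds.

Several ingredients are borrowed. Bounding dwell times through a second derivative comes from~\cite{GT,LGT}. The stochastic exponential that keeps trajectories off the target comes from~\cite{BPT}, and its use against Zeno behavior from~\cite{LGT}. Passing from moment decay to pathwise decay by the Borel--Cantelli lemma is classical~\cite[Section 4.4]{Mao}, as is the descent estimate~\cite[Section 1.2]{Nes}. We prove each of these in the form needed.

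\begin{table}[t]
\centering\small
\caption{\bf The five laws (numbering of the arXiv version of~\cite{LGT})}
\label{tab}
\medskip
\begin{tabular}{c||l|l|l|l}
Law & State used & Switching rule & Result in~\cite{LGT} & Here\\ \hline\hline
$\sigma_1$ & average & hysteresis & Theorem 3.2 & Theorem~\ref{thm:GES}\\
$\sigma_2$ & average & periodic & Corollary 3.5 & Theorem~\ref{thm:GES}\\
$\sigma_3$ & filtered & periodic & Theorem 3.8 & Theorem~\ref{thm:GES}\\
$\sigma_4$ & filtered & hysteresis & Theorem 3.10 & Theorem~\ref{thm:GES}\\ \hline
$\sigma_5$ & filtered & periodic, with gain & Theorem 4.2 & Theorem~\ref{thm:GAS}
\end{tabular}
\end{table}

Table~\ref{tab} matches our statements with those of~\cite{LGT}. Section~\ref{sec:setting} fixes the model. Sections~\ref{sec:GES} and~\ref{sec:GAS} contain the two proofs, and Section~\ref{sec:ex} gives an example for each of the two points of wording.

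\textit{Notations:} $\mathcal{H}$ is a finite-dimensional Hilbert space and $\St$ is the set of density matrices, or states, on it. A star denotes the adjoint, taken in the Hilbert--Schmidt sense for maps on operators. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. Interiors are relative to $\St$, and $\inf\emptyset=\infty$.

\section{System description and problem setting}
\label{sec:setting}

\subsection{Switched stochastic master equations}

Fix Hermitian operators $H_0,\dots,H_m$, operators $C,L_1,\dots,L_m$ and an efficiency $\eta\in(0,1]$. For $k=1,\dots,m$, put
\begin{align*}
\mathcal{D}_A\rho&=A\rho A^*-\tfrac12(A^*A\rho+\rho A^*A),\\
\cL_k\rho&=-i[H_0+H_k,\rho]+\mathcal{D}_{L_k}\rho+\mathcal{D}_C\rho,\\
\cG_C(\rho)&=\sqrt{\eta}\,\big(C\rho+\rho C^*-\Tr((C+C^*)\rho)\rho\big).
\end{align*}
The maps $e^{t\cL_k}$, $t\ge0$, send states to states. Let $W$ be a Wiener process with augmented filtration $(\cF_t)$. We study
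\begin{equation}
d\rho(t)=v_t\,\cL_{p(t)}\rho(t)\,dt+w_t\,\cG_C(\rho(t))\,dW(t),\qquad \rho(0)=\rho_0\in\St,
\label{eq:SME}
\end{equation}
where the mode $p(t)$ and the bounded gains $v_t,w_t\ge0$ are adapted and piecewise constant. We write $\hat\rho(t)=\E\rho(t)$.

For constant $p,v,w$ with $\eta w^2\le v$, equation~\eqref{eq:SME} has a unique continuous strong solution, and this solution stays in $\St$. Indeed, for $v>0$ it is an ordinary stochastic master equation with measurement operator $\sqrt v\,C$ and efficiency $\eta w^2/v$; see~\cite[Section 3]{MvH} and~\cite[Chapter 5]{BG}. Switched solutions are built by restarting at each switching time.

Along a state-valued solution the coefficients are bounded, so the stochastic integral is a martingale. Suppose that the controls have constant $\cF_s$-measurable values $p,v,w$ on $[s,t)$. Conditioning~\eqref{eq:SME} on $\cF_s$ gives a linear differential equation, whose solution is
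\begin{equation}
\E[\rho(t)\mid\cF_s]=e^{(t-s)v\cL_p}\rho(s).
\label{eq:mean}
\end{equation}
We also use Ville's inequality~\cite[Chapter II]{RY}: a nonnegative right-continuous supermartingale $X$ satisfies
\begin{equation}
\Prob\Big(\sup_{t\ge s}X_t>a\Big)\le \frac{\E X_s}{a},\qquad s\ge0,\ a>0.
\label{eq:Ville}
\end{equation}

\subsection{Stable subspaces}

Let $\HS$ be a proper nonzero subspace. Let $\Pi_S$ and $\Pi_R$ be the orthogonal projections onto $\HS$ and $\HS^\perp$, and set
\[
\Tg=\{\rho\in\St:\Tr(\Pi_R\rho)=0\},\qquad \dist(\rho)=\|\rho-\Pi_S\rho\Pi_S\|_1 .
\]
Another choice of norm would only change constants.

\begin{definition}\label{def:stab}
The subspace $\HS$ has each of the following properties if the stated condition holds for all $\rho_0\in\St$. Here $\gamma$ and $\gamma_\delta$ denote continuous increasing functions that vanish at $0$ and do not depend on $\rho_0$.
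\begin{enumerate}
\item \emph{GAS in mean:} $\sup_t\dist(\hat\rho(t))\le\gamma(\dist(\rho_0))$ and $\dist(\hat\rho(t))\to0$.
\item \emph{GAS almost surely:} $\Prob\big(\sup_t\dist(\rho(t))\le\gamma_\delta(\dist(\rho_0))\big)\ge1-\delta$ for each $\delta\in(0,1)$, and $\dist(\rho(t))\to0$ a.s.
\item \emph{GES in mean, with exponent at most $-\lambda<0$:} there is $A(\rho_0)<\infty$ such that $\dist(\hat\rho(t))\le A(\rho_0)\dist(\rho_0)e^{-\lambda t}$ for all $t\ge0$.
\item \emph{GES almost surely, with exponent at most $-\lambda<0$:}\\ $\limsup_{t\to\infty}t^{-1}\log\dist(\rho(t))\le-\lambda$ a.s.
\end{enumerate}
\end{definition}

These are the notions of~\cite[Definition 2.2]{LGT}, except that $A$ is written there as a constant. The proofs in~\cite{LGT} give $A(\rho_0)$ proportional to $\dist(\rho_0)^{-1/2}$, and so does ours. With a constant $A$ the exponential theorems would be false (Section~\ref{sec:ex1}).

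Throughout, $K\ge0$ is an operator with kernel $\HS$, and $V(X)=\Tr(KX)$. Let $\kappa_-$ and $\kappa_+$ be the smallest and largest nonzero eigenvalues of $K$. Then
\begin{equation}
V(\rho)/\kappa_+\le\dist(\rho)\le2\sqrt{V(\rho)/\kappa_-},\qquad\rho\in\St.
\label{eq:dist}
\end{equation}
To see this, write $\rho-\Pi_S\rho\Pi_S=\Pi_R\rho+\Pi_S\rho\Pi_R$. The trace of this operator is $r=\Tr(\Pi_R\rho)$, and each summand has trace norm at most $\|\Pi_R\rho^{1/2}\|_2\|\rho^{1/2}\|_2=\sqrt r$. Finally, $\kappa_-r\le V(\rho)\le\kappa_+r$. The upper bound is a form of the gentle measurement lemma~\cite{Win}.

\section{Exponential stabilization of an invariant subspace}
\label{sec:GES}

In this section $v_t=w_t=1$, and we make the assumptions of~\cite{LGT}:
\begin{description}
\item[A1.1:] $e^{t\cL_k}$ maps $\Tg$ into itself for all $k$ and all $t\ge0$.
\item[A1.2:] There are $K$ as above and $c>0$ such that $\min_kV(\cL_k\rho)\le-cV(\rho)$ for all $\rho\in\St$.
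\end{description}

\subsection{The switching strategies}

Let $\pi(\rho)$ be the least index $k$ minimizing $V(\cL_k\rho)$. Fix $\epsilon\in(0,1)$ and define
\[
g_k(\rho)=V(\cL_k\rho)+\epsilon cV(\rho),\qquad \Delta_k=\{\rho\in\St:g_k(\rho)\le0\}.
\]
Each $g_k$ is linear, and every state with $g_k<0$ lies in $\mathrm{int}(\Delta_k)$.

\begin{definition}[Switching laws $\sigma_1,\dots,\sigma_4$]
Let $z=\hat\rho$ for $\sigma_1,\sigma_2$, and $z=\rho$ for $\sigma_3,\sigma_4$. Starting from $t_0=0$, use the mode $p_n=\pi(z(t_n))$ on $[t_n,t_{n+1})$, where
\[
t_{n+1}=\begin{cases}
t_n+\Delta t&\text{for }\sigma_2,\sigma_3,\\
\inf\{t\ge t_n:z(t)\notin\mathrm{int}(\Delta_{p_n})\}&\text{for }\sigma_1,\sigma_4.
\end{cases}
\]
If $t_n=\infty$, all later times are infinite. If $\rho_0\in\Tg$, keep one mode forever.
\end{definition}

Invariance enters only through the following bound. Its algebraic content is known from~\cite{TV}.

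\begin{lemma}\label{lem:bound}
Under \emph{\textbf{A1.1}}, there is $b<\infty$ such that $|V(\cL_k\rho)|$, $|V(\cL_k^2\rho)|$ and $|V(\cG_C(\rho))|$ are at most $bV(\rho)$, for all $k$ and all $\rho\in\St$.
\end{lemma}
\emph{Proof.}
A Hermitian operator $X$ that vanishes on $\HS$ satisfies $\pm X\le(\|X\|/\kappa_-)K$. So it suffices to show that $\cL_k^*(K)$, $\cL_k^{*2}(K)$ and $KC+C^*K$ annihilate every $\psi\in\HS$. The operator $e^{t\cL_k^*}(K)$ is positive semidefinite, and $\langle\psi,e^{t\cL_k^*}(K)\psi\rangle=0$ by \textbf{A1.1}. Hence $e^{t\cL_k^*}(K)\psi=0$ for all $t\ge0$. Differentiating at $t=0$ settles the first two operators. Since $K\psi=0$,
\[
0=\langle\psi,\cL_k^*(K)\psi\rangle=\|K^{1/2}L_k\psi\|^2+\|K^{1/2}C\psi\|^2 .
\]
Thus $KC\psi=0$, which settles the third.
\hfill$\square$

\medskip
Define
\begin{equation}
\ell=\max_k\sup_{\rho\in\St\setminus\Tg}\frac{V(\cL_k^2\rho)}{V(\rho)}\le b,\qquad t_*=\frac{(1-\epsilon)c}{\ell}.
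\label{eq:tstar}
\end{equation}
We have $\ell>0$. Otherwise, for $\rho\notin\Tg$, the nonnegative function $t\mapsto V(e^{t\cL_{\pi(\rho)}}\rho)$ would be concave with negative initial slope.

\begin{lemma}\label{lem:dwell}
Assume \emph{\textbf{A1.1}} and \emph{\textbf{A1.2}}. If $\rho\in\St\setminus\Tg$ and $k=\pi(\rho)$, then $g_k(e^{t\cL_k}\rho)<0$ for $0\le t<t_*$.
\end{lemma}
\emph{Proof.}
Let $y(t)=V(e^{t\cL_k}\rho)$. The function in question is $y'+\epsilon cy$, and it is negative at $0$ because $y'(0)\le-cy(0)$. Suppose that it has a first zero $s$. On $[0,s]$ the function $y$ decreases, so $y''\le\ell y\le\ell y(0)$ there. Therefore
\[
-\epsilon c\,y(0)\le-\epsilon c\,y(s)=y'(s)\le(-c+\ell s)\,y(0),
\]
which gives $s\ge t_*$.
\hfill$\square$

\subsection{One proof for the four strategies}

\begin{theorem}\label{thm:GES}
Assume \emph{\textbf{A1.1}} and \emph{\textbf{A1.2}}, and use any of $\sigma_1,\dots,\sigma_4$, with $0<\Delta t\le t_*$ for $\sigma_2,\sigma_3$. Almost surely there are finitely many switches in each bounded time interval, and for $\sigma_1$ they are at least $t_*$ apart. For every $\rho_0\in\St$,
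\begin{gather}
\dist(\hat\rho(t))\le2\sqrt{\kappa_+/\kappa_-}\;\dist(\rho_0)^{1/2}e^{-\epsilon ct/2},\qquad t\ge0,\label{eq:GESmean}\\
\limsup_{t\to\infty}\frac1t\log\dist(\rho(t))\le-\frac{\epsilon c}{2}\qquad\text{a.s.}\label{eq:GESas}
\end{gather}
In particular, $\HS$ is GES in mean and almost surely, with exponent at most $-\epsilon c/2$.
\end{theorem}
\emph{Proof.}
By Lemma~\ref{lem:bound}, up to each time $t_n$ we have $dV(\rho(t))=V(\rho(t))(\alpha_t\,dt+\beta_t\,dW(t))$, where $\alpha,\beta$ are progressively measurable and bounded by $b$. (Take them to be $0$ where $V(\rho(t))=0$.) Solving this linear equation gives
\begin{equation}
V(\rho(t))=V(\rho_0)\exp\Big(\int_0^t(\alpha_s-\tfrac12\beta_s^2)\,ds+\int_0^t\beta_s\,dW(s)\Big).
\label{eq:exp}
\end{equation}
This settles the case $V(\rho_0)=0$. Assume now that $V(\rho_0)>0$. Then~\eqref{eq:exp} shows that $z(t_n)\notin\Tg$ whenever $t_n<\infty$, so Lemma~\ref{lem:dwell} applies to $z(t_n)$.

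\smallskip
\emph{Switching times.}
For $\sigma_1$ and $\sigma_2$ the modes and times are deterministic, and~\eqref{eq:mean} gives $\hat\rho(t)=e^{(t-t_n)\cL_{p_n}}\hat\rho(t_n)$ on $[t_n,t_{n+1})$. Hence $t_{n+1}\ge t_n+t_*$ for $\sigma_1$, by Lemma~\ref{lem:dwell}. The laws $\sigma_2,\sigma_3$ are periodic.

For $\sigma_4$, consider the event $\sup_nt_n<\infty$. The integrands in~\eqref{eq:SME} and~\eqref{eq:exp} are bounded, so almost surely on this event $\rho(t_n)$ converges to a state $\rho_\infty$ with $V(\rho_\infty)>0$. Some index $k$ equals $p_n$ for infinitely many $n$. For these $n$, \textbf{A1.2} and the exit rule give
\[
g_k(\rho(t_n))\le-(1-\epsilon)cV(\rho(t_n)),\qquad g_k(\rho(t_{n+1}))\ge0 .
\]
In the limit, $0\le g_k(\rho_\infty)<0$. The event therefore has probability zero.

\smallskip
\emph{Decay in mean.}
Fix $t$, and let $\mathcal{A}_t$ be the information on which the current mode is based. It is the trivial $\sigma$-field for $\sigma_1,\sigma_2$, it is $\cF_{t_n}$ for $\sigma_3$ when $t_n\le t<t_{n+1}$, and it is $\cF_t$ for $\sigma_4$. In every case $p(t)$ is $\mathcal{A}_t$-measurable and
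\begin{equation}
\E[\rho(t)\mid\mathcal{A}_t]\in\Delta_{p(t)}.
\label{eq:key}
\end{equation}
For $\sigma_1,\sigma_4$ this is the exit rule. For $\sigma_2,\sigma_3$ the left side equals $e^{(t-t_n)\cL_{p_n}}z(t_n)$ by~\eqref{eq:mean}, and Lemma~\ref{lem:dwell} applies. Since the $g_k$ are linear,
\[
\E\,g_{p(t)}(\rho(t))=\E\,g_{p(t)}\big(\E[\rho(t)\mid\mathcal{A}_t]\big)\le0 .
\]
It\^o's formula now yields
\begin{equation}
e^{\epsilon ct}\,\E V(\rho(t))=V(\rho_0)+\int_0^te^{\epsilon cs}\,\E\,g_{p(s)}(\rho(s))\,ds\le V(\rho_0).
\label{eq:decay}
\end{equation}
As $\E V(\rho(t))=V(\hat\rho(t))$, estimate~\eqref{eq:GESmean} follows from~\eqref{eq:dist}.

\smallskip
\emph{Decay along paths.}
Because $\alpha_t\le b$, the process $e^{-bt}V(\rho(t))$ is a nonnegative supermartingale. For $0<\lambda<\epsilon c$ and $j\in\mathbb{N}$, inequalities~\eqref{eq:Ville} and~\eqref{eq:decay} give
\[
\Prob\Big(\sup_{j\le t\le j+1}V(\rho(t))>e^{-\lambda j}\Big)\le e^{b}\,V(\rho_0)\,e^{-(\epsilon c-\lambda)j}.
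\]
By the Borel--Cantelli lemma, $\limsup_{t\to\infty}t^{-1}\log V(\rho(t))\le-\lambda$ a.s. Letting $\lambda\uparrow\epsilon c$ along a sequence and using~\eqref{eq:dist} proves~\eqref{eq:GESas}.
\hfill$\square$

\begin{remark}
The dwell times allowed in~\cite{LGT} are those up to
\[
t_D=\frac{\kappa_-}{\kappa_+}\,\min_k\frac{(1-\epsilon)c}{l_{k,2}+\epsilon c\,l_k},
\]
where $l_k$ and $l_{k,2}$ are the best constants in $|V(\cL_k\rho)|\le l_kV(\rho)$ and $|V(\cL_k^2\rho)|\le l_{k,2}V(\rho)$. Since $\ell\le\max_kl_{k,2}$, we have $t_D\le t_*$. Theorem~\ref{thm:GES} thus covers all of them.
\end{remark}

\begin{remark}
In~\cite{LGT} the almost sure rate is deduced from a supermartingale property of $e^{\epsilon ct}V(\rho(t))$. That property requires $\rho(t)\in\Delta_{p(t)}$ along paths, which only $\sigma_4$ enforces. The proof above needs just the weaker relation~\eqref{eq:key}.
\end{remark}

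\section{Asymptotic stabilization by modulated Lindbladians}
\label{sec:GAS}

We now drop \textbf{A1.1} and \textbf{A1.2} and assume only:
\begin{description}
\item[A2:] There is $K\ge0$ with kernel $\HS$ such that $\min_kV(\cL_k\rho)<0$ for all $\rho\in\St\setminus\Tg$.
\end{description}
Let $B=\max|V(\cL_k\rho)|$ and $M=\max V(\cL_k^2\rho)$, with both maxima over all $k$ and all states $\rho$. The constant $M$ is called $\bar M_K$ in~\cite{LGT}. By Taylor's formula, for $\theta\ge0$,
\begin{equation}
V(\rho)-B\theta\le V(e^{\theta\cL_k}\rho)\le V(\rho)+\theta V(\cL_k\rho)+\tfrac12M\theta^2 .
\label{eq:Taylor}
\end{equation}
The middle term is nonnegative for all $\theta$, so \textbf{A2} forces $M>0$. Put $\varphi(\rho)=-\min_kV(\cL_k\rho)$ off $\Tg$, and $\varphi=0$ on $\Tg$.

\begin{definition}[Switching law $\sigma_5$]
Fix $\Delta t>0$. Let $t_n=n\Delta t$ and $\varphi_n=\varphi(\rho(t_n))$. On $[t_n,t_{n+1})$ use the mode $p_n=\pi(\rho(t_n))$ and the gain $v_t=q_n:=\varphi_n/(M\Delta t)$.
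\end{definition}

The model of~\cite{LGT} has $w_t=v_t$, and its solution is taken there to be state-valued. This is guaranteed when $\Delta t\ge\eta B/M$, since then $\eta w_t^2\le v_t$, but it can fail otherwise (Section~\ref{sec:ex2}). For $w_t=\sqrt{v_t}$ it is guaranteed for every $\Delta t>0$. The proof is the same for both choices.

\begin{theorem}\label{thm:GAS}
Assume \emph{\textbf{A2}} and let $\Delta t>0$. Consider~\eqref{eq:SME} under $\sigma_5$, either with $w_t=\sqrt{v_t}$, or with $w_t=v_t$ and state-valued solutions. Then $\HS$ is GAS in mean and almost surely.
\end{theorem}
\emph{Proof.}
Write $V_n=V(\rho(t_n))$. If $V_0=0$ the state never moves, so assume $V_0>0$.

\smallskip
\emph{Descent.}
For $t\in[t_n,t_{n+1}]$, the number $\theta=(t-t_n)q_n$ lies in $[0,\varphi_n/M]$. By~\eqref{eq:mean} and~\eqref{eq:Taylor},
\begin{equation}
\E[V(\rho(t))\mid\cF_{t_n}]\le V_n-\theta\varphi_n+\tfrac12M\theta^2\le V_n-\tfrac12\theta\varphi_n .
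\label{eq:descent}
\end{equation}
At $t=t_{n+1}$ the right side is $V_n-\varphi_n^2/(2M)$. Thus $(V_n)$ is a supermartingale, and summing expectations gives
\begin{equation}
\E\sum_{n\ge0}\varphi_n^2\le2MV_0 .
\label{eq:sum}
\end{equation}
In particular $\varphi_n\to0$ a.s. On each compact set $\{\rho\in\St:V(\rho)\ge a\}$ with $a>0$, the function $\varphi$ is continuous and positive, hence bounded away from zero. So $V_n\to0$ a.s., and $\E V_n\to0$ by bounded convergence. By~\eqref{eq:descent}, $V(\hat\rho(t))\le\E V_n\le V_0$ on $[t_n,t_{n+1}]$. Together with~\eqref{eq:dist}, this proves GAS in mean.

\smallskip
\emph{Between sampling instants.}
For $t\in[t_n,t_{n+1})$, consider the forecast of the next sampled value,
\[
N_t:=V\big(e^{(t_{n+1}-t)q_n\cL_{p_n}}\rho(t)\big)=\E[V_{n+1}\mid\cF_t].
\]
The process $N$ is nonnegative and right-continuous. It is a supermartingale: if $s\le t$ and $s\in[t_j,t_{j+1})$, then $\E[N_t\mid\cF_s]=\E[V_{n+1}\mid\cF_s]\le\E[V_{j+1}\mid\cF_s]=N_s$. The first inequality in~\eqref{eq:Taylor} and inequality~\eqref{eq:Ville} give, for $t\in[t_n,t_{n+1})$ and $a>0$,
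\begin{equation}
V(\rho(t))\le N_t+\frac BM\varphi_n,\qquad \Prob\Big(\sup_{s\ge t_n}N_s>a\Big)\le\frac{\E V_n}{a}.
\label{eq:N}
\end{equation}
Letting $n\to\infty$ shows that $N_t\to0$ a.s., and hence $V(\rho(t))\to0$ a.s.

Finally, fix $\delta\in(0,1)$. By~\eqref{eq:N} with $n=0$, and by Markov's inequality applied to~\eqref{eq:sum}, each of the events $\{\sup_tN_t>2V_0/\delta\}$ and $\{\sup_n\varphi_n^2>4MV_0/\delta\}$ has probability at most $\delta/2$. Outside their union,
\[
\sup_{t\ge0}V(\rho(t))\le\frac{2V_0}{\delta}+2B\sqrt{\frac{V_0}{M\delta}} .
\]
By~\eqref{eq:dist} this provides the function $\gamma_\delta$, and GAS almost surely follows.
\hfill$\square$

\section{Examples}
\label{sec:ex}

The following examples are not used in the proofs. They justify the two qualifications made in the introduction.

\subsection{The prefactor under assumption \textbf{A1}}
\label{sec:ex1}

Take $\mathcal{H}=\mathbb{C}^3$ with basis $|0\rangle,|1\rangle,|2\rangle$, and $\HS=\mathbb{C}|0\rangle$. Let $C$ and all Hamiltonians vanish, and let $L_k=|0\rangle\langle k|$ for $k=1,2$. With $K=\Pi_R$ we have $V(\cL_k\rho)=-\rho_{kk}$, so \textbf{A1.1} and \textbf{A1.2} hold with $c=1/2$. For $0<a\le1/4$, the matrix
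\[
\rho_0=\begin{bmatrix}1-a-2a^2&0&a\\0&a&0\\a&0&2a^2\end{bmatrix}
\]
is a state, and $\dist(\rho_0)\le3a+2a^2\le4a$.

The evolution is deterministic, and all four laws keep mode $1$ while $\rho_{11}>\rho_{22}$. In that mode $\rho_{11}(t)=ae^{-t}$, while $\rho_{22}$ and $\rho_{02}$ are constant. Hence, at time $T_a=\log(1/(2a))$,
\[
\dist(\hat\rho(T_a))\ge|\rho_{02}(T_a)|=a\ge\tfrac14\dist(\rho_0).
\]
Since $T_a\to\infty$ as $a\to0$, no constants $A,\lambda>0$ satisfy $\dist(\hat\rho(t))\le A\,\dist(\rho_0)e^{-\lambda t}$ for all $\rho_0$ and $t$.

\subsection{The noise gain under assumption \textbf{A2}}
\label{sec:ex2}

Take a qubit with one mode, $H_0=H_1=L_1=0$, $C=|0\rangle\langle1|$, $\eta=1$ and $K=\rho_0=|1\rangle\langle1|$. Then \textbf{A2} holds, $M=1$ and $q_0=1/\Delta t$. If the equation with $w_t=v_t$ had a state-valued solution, It\^o's formula would give
\[
\frac{d}{dt}\Big|_{t=0}\E\,\Tr(\rho(t)^2)=2q_0\Tr(\rho_0\mathcal{D}_C\rho_0)+q_0^2\Tr\big(\cG_C(\rho_0)^2\big)=2q_0(q_0-1).
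\]
For $\Delta t<1$ this is positive. That is impossible, because $\Tr(\rho_0^2)=1$ is the maximum of $\Tr(\rho^2)$ over states. For such dwell times the equation with $w_t=v_t$ does not describe a quantum state.

\section{Conclusion}

Under \textbf{A1.1} and \textbf{A1.2}, the four unmodulated laws of~\cite{LGT} are four ways of enforcing~\eqref{eq:key}. Once the switching times are known not to accumulate, that relation and the drift bound of Lemma~\ref{lem:bound} give both exponential estimates. Under \textbf{A2}, for state-valued solutions, the modulated law is a descent step of length $\varphi_n/M$, and its stability follows from~\eqref{eq:descent} and the forecast $N_t$. Neither argument exploits the contraction caused by measurement, which for a single generator can improve the almost sure rate~\cite{BPT}.

\end{document}
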